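# The Minimax Regret of Bi-Level Fairness When Group Quotas Hold in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-Level Fairness, introduced by Pokhriyal et al., asks a bandit policy to give each of $m$ groups a share $\beta_g$ of the pulls in expectation, and to divide the pulls within each group according to merit. Their algorithm meets the quotas on every sample path and comes with an $O(\sqrt{nT})$ regret bound for $n$ arms. We determine how far this bound can be improved. Let $s=1-\sum_g\beta_g$ be the unreserved share. For large $T$, and up to universal constants, the minimax regret is
$$s\sqrt{\frac{mT}{\log(e+\beta_{\min}/s)}}.$$
If the quotas must hold on every sample path, it is instead $s\sqrt{mT\log(e\min\{m,1/s\})}$. Hence every policy of the latter kind is suboptimal by an unbounded factor as $s\to0$. The optimal policy uses the reserved pulls to realize negative probabilities, and so reproduces a quantum-style search in expectation. The matching lower bound also prices this gain: saving a factor $K$ on the regret $s\sqrt{mT}$ exposes every group to a shortfall exponential in $K^2$.

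## 1 Introduction

In the stochastic multi-armed bandit problem, a learner repeatedly chooses among arms with unknown reward distributions. When the arms are workers, sellers or borrowers, each pull is also an opportunity, and maximizing reward gives almost all opportunities to one of them.

Pokhriyal et al. [1] address this for arms that are partitioned into groups. Their Bi-Level Fairness reserves a fraction $\beta_g$ of the rounds for group $g$ and requires merit-proportional exposure within each group. They propose BF-UCB and state a regret bound of $O(\sqrt{nT})$, with no lower bound. In their experiments the regret falls as the quotas grow, and they note that choosing between groups costs nothing once the quotas sum to one.

This paper asks how fast that cost disappears. Only $sT$ rounds are at the learner's discretion, where $s=1-\sum_g\beta_g$. With $T$ samples, $m$ groups can be compared to accuracy about $\sqrt{m/T}$. It therefore seems that regret of order $s\sqrt{mT}$ is unavoidable.

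Under the definition in [1], this conclusion is false. That definition constrains the *expected* number of pulls of each group, so the expected allocation is $\beta+sp$ for a probability vector $p$, up to rounding. A single run may dip into the reserved pulls. Thus $p$ need not be the output law of any real selection procedure with $T$ samples. It can be the mean of a random *signed* vector, with negative entries as large as $\beta_g/s$. We show that this freedom is worth exactly a factor $\Theta(\log(e+\beta_{\min}/s))$ in sample size.

There are two obstacles to using it. The signed vector must have a nonnegative mean on every instance. Also, the adaptive exploration that computes it must not disturb the expected exposures. We overcome the first by composing polynomial maps that preserve probability vectors. We overcome the second with tournaments in which a fair coin decides whether the winners or the losers advance.

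### Contributions

1. We prove that every Bi-Level Fair policy has worst-case regret $\Omega\big(s\sqrt{mT/\log(e+\beta_{\min}/s)}\big)$ for all $T\ge m$.
2. We construct horizon-free Bi-Level Fair policies that match this bound for every admissible $\beta$, up to a universal constant and an additive term of order $\log^2T$.
3. We find the corresponding rate for quotas that hold on every sample path. It is larger by a factor $\Omega(\sqrt{\log(e/s)})$.
4. We give a tight trade-off between the regret saved and the amount by which realized exposure falls short of the quota.

## 2 Related Work

Li et al. [2] study minimum pull rates that hold asymptotically. Patil et al. [3] enforce them in every round of every run, with a distribution-free regret bound of $O(\sqrt{T\log T})$. Wang et al. [4] introduce merit-proportional exposure, and [1] combines these two lines. We know of no earlier result that determines the dependence of the minimax regret on the slack, or that separates the two kinds of quota. Conservative bandits [5] also have expected and high-probability versions, but their constraint concerns reward.

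Reserved pulls resemble free samples. Bandits with free observations, offline data and free exploration are studied in [6], [7] and [8]. Our result for sample-path quotas is close in spirit to these works and uses standard techniques. In those models the free samples cannot be exchanged for other pulls, which is what drives our main result.

Our main tools come from polynomial approximation and quantum query complexity. The closest analogue is the trade-off between the degree and the coefficient weight of polynomials approximating OR, due to Bogdanov and Williamson [9] and Huang and Viola [10]. Our lower bound follows the Nisan–Szegedy plan of symmetrizing and applying Markov's inequality [11]. It must also handle noisy adaptive samples and a one-sided bound on the weight.

Our search routine adapts the interleaving of amplitude amplification and error reduction of Høyer, Mosca and de Wolf [12]. Quantum speed-ups for best-arm identification appear in [13], and sampling with signed weights is a standard simulation device [14]. Tournaments with increasingly long matches are also known [15, 16]. All our policies are classical.

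## 3 Model and Preliminaries

There are $n$ arms, partitioned into groups $G=\{1,\dots,m\}$ with $m\ge2$. Arm $i$ gives independent rewards in $[0,1]$ from a fixed distribution with unknown mean $\mu_i$. In round $t$ the policy selects a group $g_t$ and draws an arm from a distribution $\pi^t_{g_t}$ on that group. Let $N_{g,t}$ count the selections of $g$ in the first $t$ rounds.

We write $u$ for the uniform distribution on $G$ and $e_g$ for the point mass at $g$. The constants $c,C,C_0,\dots$, and those hidden by $O(\cdot)$ and $\asymp$, are universal. The notation $O_*(\cdot)$ allows dependence on $n$, the quotas, the merit function and the policy's parameters, but never on $T$ or the reward distributions.

### 3.1 Group Exposure Fairness

As in [1], the quotas satisfy $0<\beta_g\le1/m$, and the *slack* $s=1-\sum_g\beta_g$ is positive. Let $\beta_{\min}=\min_g\beta_g$.

**Definition 1.** A policy satisfies *Group Exposure Fairness* (GEF) [1] if $\mathbb E[N_{g,t}]\ge\lfloor\beta_gt\rfloor$ for all $g$ and $t$, on every instance. It has *sure quotas* if $N_{g,t}\ge\lfloor\beta_gt\rfloor$ holds almost surely. The *shortfall* of group $g$ is
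$$V_g(T)=\sup_{\text{instances}}\mathbb E\big[(\lfloor\beta_gT\rfloor-N_{g,T})_+\big]\le\beta_gT .$$

### 3.2 Meritocratic Fairness within Groups

The known merit function $f:[0,1]\to[\gamma_1,\gamma_2]$ is $L$-Lipschitz, with $\gamma_1>0$. Put $\pi_g^*(i)=f(\mu_i)/\sum_{j\in g}f(\mu_j)$.

**Definition 2.** A policy satisfies *Meritocratic Fairness* (MF) if, on every instance and for every $g$, almost surely
$$\frac1{N_{g,T}}\sum_{t\le T:\,g_t=g}\|\pi_g^t-\pi_g^*\|_1\to0 .$$
Its *fairness regret* is $\mathbb E\sum_{t\le T}\|\pi^t_{g_t}-\pi^*_{g_t}\|_1$.

### 3.3 Bi-Level Fairness

A policy is *Bi-Level Fair* if it satisfies GEF and MF. Let $R_g^*=\sum_{i\in g}\pi_g^*(i)\mu_i$ and $R^*_{\max}=\max_gR_g^*$. Let $S=T-\sum_g\lfloor\beta_gT\rfloor$, so that $sT\le S\le sT+m$. The regret of [1] is
$$\mathfrak R(T)=\sum_g\lfloor\beta_gT\rfloor R_g^*+SR^*_{\max}-\mathbb E[\text{reward in rounds }1,\dots,T].$$
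We write $\overline{\mathfrak R}(T)$ for its supremum over instances. Removing the floors gives
$$\mathfrak R(T)\le T(\beta\cdot R^*+sR^*_{\max})+m-\mathbb E[\text{reward}].\tag{1}$$

### 3.4 Classical Tools

- **(F1) Bernstein's growth inequality** [17]. A polynomial of degree $D$ that is bounded by $1$ in modulus on $[0,1]$ is bounded by $(3+\sqrt8)^D\le6^D$ on the complex unit disc. By Cauchy's estimate, so are its coefficients.
- **(F2) Markov's inequality** [17]. On an interval of length $w$, a polynomial $P$ of degree $D$ satisfies $\|P'\|_\infty\le2D^2\|P\|_\infty/w$.
- **(F3) Legendre polynomials** [18]. They satisfy $P_j(1)=1$, $P_j'(1)=j(j+1)/2$, $P_j''(1)=(j-1)j(j+1)(j+2)/8$, and the addition formula
$$P_j(\cos^2\alpha+\sin^2\alpha\cos x)=P_j(\cos\alpha)^2+2\sum_{k=1}^j\frac{(j-k)!}{(j+k)!}P_j^k(\cos\alpha)^2\cos kx .$$
- **(F4) MOSS** [19]. With $K$ arms, rewards in $[0,1]$ and known horizon $N$, its expected pseudo-regret is $O(\sqrt{KN})$.
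- **(F5) Tijdeman's theorem** [20]. For every probability vector $(\lambda_j)$ on a finite alphabet, there is an infinite sequence in which the count of each symbol $j$ in each prefix of length $t$ differs from $\lambda_jt$ by less than $1$.

## 4 BF-Signed: Proposed Algorithm

Time is divided into epochs indexed by $\ell=1,2,4,\dots$, and epoch $\ell$ has $3\ell$ rounds. Let $\mathcal F_\ell$ be the history at its start. At that moment the algorithm freezes a distribution $\pi_g^{[\ell]}$ on each group. A group pulled through this distribution behaves as a single arm with mean $\nu_g^\ell=\sum_i\pi_g^{[\ell]}(i)\mu_i$. When the epoch is fixed, we drop the superscript and write $\nu^*=\max_g\nu_g$.

### Group Selection Strategy

We first describe an *ideal* procedure for choosing a good group. It may use two gates that a real learner does not have.

- **Polynomial gate.** Given a coin with unknown heads probability $v$ and a polynomial $\Psi:[0,1]\to[0,1]$, return $1$ with probability $\Psi(v)$, and $0$ otherwise.
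- **Amplification gate.** Given a procedure $B$ with values in $G\cup\{\bot\}$, let $a=\mathbb P(B\ne\bot)$. Return each $g\in G$ with probability $(3-4a)^2\mathbb P(B=g)$, and $\bot$ otherwise. This is a probability distribution, since $a(3-4a)^2=\sin^2(3\arcsin\sqrt a)\le1$.

All calls below use fresh randomness and fresh pulls.

> **Subroutine 1: Knockout$(h,\eta)$.**
> Draw $U$ uniformly from $G$ and take the entrants $U+1,\dots,U+2^h$ modulo $m$. In stage $r=1,\dots,h$, pair the survivors in bracket order and pull each $t_r=\lceil(3/2)^r/\eta^2\rceil$ times. In each pair, the entrant with the larger empirical mean advances, with ties going to the first. Return the last survivor.

For odd $d$, let $\mathsf T_d$ be the Chebyshev polynomial. Let $\Psi_d$ be the distribution function of the density on $[0,1]$ proportional to $\big(\mathsf T_d(2v-1)/(2v-1)\big)^4$. It is a polynomial of degree at most $4d$.

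> **Subroutine 2: Test$(g,\tau,\eta,d)$**, for $\tau\in[-\frac12,\frac32]$.
> To obtain a *bit*, pull $g$, observe the reward $Y$, and output $1$ with probability $\frac12+\frac{Y-\tau}4$. A *coin* is the majority of $N$ bits, where $N$ is the least odd integer at least $C_1/(d\eta)^2$. Apply the polynomial gate $\Psi_d$ to this coin. The group *passes* if the result is $1$.

> **Subroutine 3: Find$(\tau,\eta,q,k)$**, for real $q\ge1$ and integer $k\ge1$.
> 1. Put $M=\min\{m,q^2\}$ and $h=\max\{0,\lceil\log_2(m/q^2)\rceil\}$. Let $d$ be the least odd integer at least $q/\sqrt m$. Let $D$ be the least integer with $9^D\ge4M$.
> 2. Define procedures recursively, starting from $A_0=$ Knockout$(h,\eta/8)$. Procedure $B_j$ runs $A_j$. If the result is a group $g$ that passes a majority of $2(k+j)-1$ calls to Test$(g,\tau,\eta,d)$, then $B_j$ returns $g$. Otherwise it returns $\bot$. Procedure $A_{j+1}$ is the amplification gate applied to $B_j$.
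> 3. Run each of $B_0,\dots,B_{D-1}$ exactly $12k$ times. Return the first group obtained, or $\bot$ if there is none.

> **Subroutine 4: Select$(\epsilon,q)$**, for $1\le q\le1/\epsilon$.
> 1. Put $w_l=(4/3)^l\epsilon$, $q_l=(3/4)^lq$ and $\Lambda=\lfloor\log_{4/3}q\rfloor$. Let $H=\lceil\log_2m\rceil$.
> 2. Let the *champion* be the output of Knockout$(H,\epsilon\sqrt q)$. Estimate its mean by $\hat\nu$, using $\lceil1/(q\epsilon^2)\rceil$ new pulls. Let $I$ be the interval of width $w_\Lambda$ centred at $\hat\nu$.
> 3. For $l=\Lambda,\dots,1$, call Find$(\tau,w_l/8,q_l,l)$, where $\tau$ is the midpoint of $I$. If it returns a group, make that group the champion and delete the lowest quarter of $I$. Otherwise delete the highest quarter.
> 4. Return the champion.

**Signed simulation.** A *signed simulation* of an ideal procedure is a real procedure returning an output $O$ and a weight $\omega\in\mathbb R$ such that
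$$\mathbb E[\omega\mathbf 1\{O=o\}]=\mathbb P(\text{the ideal procedure returns }o)\quad\text{for every }o.\tag{2}$$
Ordinary steps have weight $1$. Steps performed in sequence multiply their weights, which preserves (2) by conditioning on one step at a time. The gates are simulated as follows.

- For $\Psi(v)=\sum_jc_jv^j$, toss the coin $\deg\Psi$ times, with results $I_1,I_2,\dots$. Put $Y=\sum_jc_jI_1\cdots I_j$. Return $(1,2Y)$ or $(0,2(1-Y))$, each with probability $1/2$.
- For amplification, take three independent simulations $(O_i,\omega_i)$ of $B$. Put $Y=\prod_{i=2}^3(3-4\cdot\mathbf 1\{O_i\ne\bot\})$. Return $(O_1,2Y\omega_1\omega_2\omega_3)$ or $(\bot,2(1-Y)\omega_1\omega_2\omega_3)$, each with probability $1/2$.

In both cases (2) follows from independence.

The simulated amplification gate can only return the group from its first call. So in the simulation of Select, each test is either skipped or applied to the survivor of one predetermined knockout. The thresholds affect only how rewards are turned into bits. We may therefore carry out the simulation in the following order:

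1. Run $J$ independent knockouts, whose number and parameters are fixed in advance.
2. Pull the survivor of each a fixed number of times.
3. Compute $(O,\omega)$ from the stored rewards. The output $O$ is one of the $J$ survivors.

**Neutral execution.** Draw independent fair coins $\xi_1,\dots,\xi_H$, shared by all the knockouts, each of which has at most $H$ stages. Perform steps 1 and 2, except that in stage $r$ the winners advance if $\xi_r$ is heads and the *losers* advance if it is tails. If all $H$ coins are heads, perform step 3 and set $\omega'=2^H\omega$. Otherwise set $\omega'=0$ and let $O$ be any survivor. Let $\bar x$ be the empirical distribution of the $J$ survivors.

### Arm within Group Selection Strategy

At the start of epoch $\ell$, let $\hat\mu_i$ be the empirical mean of arm $i$, or $0$ if it has not been pulled. For each group $g$, let $r_g=\min\{1,\sqrt{\log(3\ell)/N}\}$, where $N$ is the smallest number of pulls of an arm of $g$. Let
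$$\hat R_g=\frac{\sum_{i\in g}f(\hat\mu_i)\hat\mu_i}{\sum_{i\in g}f(\hat\mu_i)} .$$
Put $\sigma_i=1$ if $\hat\mu_i\ge\hat R_g$, and $\sigma_i=-1$ otherwise. Take $\pi_g^{[\ell]}(i)$ proportional to the value $f(\hat\mu_i)+Lr_g\sigma_i$ clipped to $[\gamma_1,\gamma_2]$. Uncertainty about merit is thus resolved in the direction that raises the reward.

We can now state the algorithm. Here $C_2\ge1$ is the constant of Lemma 1 below, and $C_0=e^{13C_2}$. The case $\beta_{\min}<C_0s$ needs no signed weights and is treated in Section 5.5.

> **Algorithm 1: BF-Signed$(b)$**, for $C_0s\le b\le\beta_{\min}$.
>
> Put $q=\log(b/s)/(13C_2)$, $\epsilon_\ell=\sqrt{C_2m/(q\ell)}$, $\rho=mb+s$ and $\bar\beta=\beta+su$. If $\rho<1$, define the probability vector $\beta^\circ_g=(\beta_g-b)/(1-\rho)$. For each epoch $\ell$:
> 1. Freeze $\pi^{[\ell]}$. Call the epoch *short* if $q\epsilon_\ell>1$. Otherwise, independently of everything else, make it *active* with probability $\rho$ and *passive* with probability $1-\rho$.
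> 2. Repeat the following three rounds $\ell$ times.
>    - *Service.* Draw a group from $\bar\beta$ and pull it through $\pi^{[\ell]}$.
>    - *Exploration.* In a short epoch draw from $\bar\beta$, and in a passive epoch from $\beta^\circ$. In an active epoch make the next pull of the neutral execution of Select$(\epsilon_\ell,q)$, or draw from $u$ once it has finished. Use $\pi^{[\ell]}$.
>    - *Allocation.* Draw a group from $x^{\ell/2}$ and pull it through $\pi^{[\ell/2]}$. For $\ell=1$, perform a service round instead.
> 3. Set $x^\ell=\bar\beta$ in a short epoch and $x^\ell=\beta^\circ$ in a passive epoch. In an active epoch set
> $$x^\ell=\tfrac12\bar x+(\tfrac12-z)u+z\,e_O,\qquad z=3s\omega'/\rho .$$

The coefficient $z$ may be negative. In that case pulls are taken away from the group that the simulation selected.

## 5 Theoretical Results

We establish four results and then combine them in Theorem 9.

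1. *Fairness:* BF-Signed is Bi-Level Fair.
2. *Upper bound:* its leading regret term is $O\big(s\sqrt{mT/\log(b/s)}\big)$.
3. *Lower bound:* no policy satisfying GEF with comparable shortfall does better.
4. *Sure quotas:* they force a strictly larger rate as $s\to0$.

### 5.1 Bi-Level Fairness Guarantees of BF-Signed

We need one lemma for each level. Both are proved in the appendix.

**Lemma 1.** *The output law $p$ of the ideal procedure Select$(\epsilon,q)$ satisfies $\nu^*-p\cdot\nu\le C\epsilon$. For a universal $C_2$, its signed simulation uses at most $C_2m/(q\epsilon^2)$ pulls and $J\le C_2q$ knockouts, and $|\omega|\le e^{C_2q}$.*

**Lemma 2.** *Suppose that a policy always draws arms from the frozen distributions of the current or the preceding epoch. Suppose also that, for some $\kappa>0$ depending only on $\beta$, every group is selected at least $\kappa\ell$ times in epoch $\ell$ with probability $1-O_*(1/\ell)$. Then the policy satisfies MF, and its fairness regret is $O_*(\sqrt{T\log T})$. Moreover, $\zeta_\ell=\max_g(R_g^*-\nu_g^\ell)_+$ satisfies $\mathbb E\zeta_\ell=O_*(\log(3\ell)/\ell)$.*

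Let $p^\ell$ be the output law of the ideal Select$(\epsilon_\ell,q)$ on the means $\nu^\ell$. In short epochs put $p^\ell=u$.

**Lemma 3.** *Algorithm 1 is well defined. Given $\mathcal F_\ell$, the group selected in each exploration round of epoch $\ell$ has law $\bar\beta$, and*
$$\mathbb E[x^\ell\mid\mathcal F_\ell]=\beta-2su+3sp^\ell.\tag{3}$$

*Proof.* Short epochs are immediate, so consider an active epoch. By Lemma 1, the execution needs at most $\ell$ pulls. Since $2^H\le2m$, $\rho\ge mb$ and $b/s=e^{13C_2q}$,
$$|z|\le6(s/b)e^{C_2q}=6e^{-12C_2q}\le\frac1{2C_2q}\le\frac1{2J}.$$
The vector $\bar x/2$ has mass at least $1/(2J)$ on $O$. Hence $x^\ell$ is a probability vector.

Fix a knockout. Each initial slot of its bracket holds a uniformly distributed group. The coin $\xi_r$ is independent of the contestants and the results of stage $r$. Given these, a slot filled after stage $r$ holds each of its two contestants with probability $1/2$. By induction, every slot holds a uniformly distributed group.

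Every pull is addressed to a predetermined slot, so every pull has law $u$. For the same reason, $\mathbb E\bar x=u$.

Given that all coins are heads, the execution is the signed simulation. Thus (2) gives $\mathbb E[\omega'e_O]=p^\ell$ and $\mathbb E\omega'=1$. In an active epoch, therefore,
$$\mathbb Ex^\ell=u+(3s/\rho)(p^\ell-u).$$
Averaging over the two modes and using $\rho u+(1-\rho)\beta^\circ=\bar\beta$ proves both claims. ∎

**Theorem 4.** *BF-Signed$(b)$ is Bi-Level Fair, and its fairness regret is $O_*(\sqrt{T\log T})$. Every group has shortfall $V_g(T)\le3bT+\sqrt T$.*

*Proof.* By Lemma 3, the first two rounds of a triple each contribute $\bar\beta\ge\beta$ to the expected exposure. A whole triple contributes $3\beta+3s\,\mathbb Ep^{\ell/2}\ge3\beta$, where $p^{1/2}=u$. This proves GEF. The service rounds and a Chernoff bound verify the hypothesis of Lemma 2, which gives MF and the fairness regret.

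Let $U$ count the rounds up to $T$ that explore in an active epoch or allocate on the basis of one. Then $\mathbb EU\le\rho T$. Given the modes of the epochs, the other $T-U$ rounds select groups independently, and each selects $g$ with probability at least $\beta_g-b$. Their count for $g$ has conditional standard deviation at most $\sqrt T$. Hence
$$V_g(T)\le bT+\beta_g\mathbb EU+\sqrt T .$$
Finally, $\beta_g\rho\le b+s\le2b$. ∎

### 5.2 Regret of BF-Signed

**Theorem 5.** *For every $T\ge2$, BF-Signed$(b)$ satisfies*
$$\overline{\mathfrak R}(T)\le Cs\sqrt{\frac{mT}{\log(b/s)}}+O_*(\log^2T).$$

*Proof.* Consider a triple in epoch $2\ell$, where epoch $\ell$ is not short. By Lemma 3, its expected reward is
$$\mathbb E\big[2\bar\beta\cdot\nu^{2\ell}+(\beta-2su)\cdot\nu^\ell+3s\,p^\ell\cdot\nu^\ell\big].$$
The vector $\beta-2su$ is nonnegative because $\beta_{\min}\ge s$. By Lemma 1 and the definition of $\zeta_\ell$, the reward is at least
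$$3(\beta\cdot R^*+sR^*_{\max})-Cs\epsilon_\ell-2\mathbb E\zeta_{2\ell}-\mathbb E\zeta_\ell .$$
The earlier triples and a final incomplete triple contain $O(mq)$ rounds. Summing over $\ell=1,2,4,\dots$ and using (1),
$$\mathfrak R(T)\le O(mq)+C\sum_{\ell\le T}\ell s\epsilon_\ell+C\sum_{\ell\le T}\ell\,\mathbb E\zeta_\ell .$$
The first sum is the cost of choosing between groups. It is geometric and equals $O(s\sqrt{mT/q})$. The second is the cost of learning within groups. It is $O_*(\log^2T)$ by Lemma 2. ∎

### 5.3 Lower Bound on the Regret

**Theorem 6.** *Let $T\ge m$. Suppose that $\mathbb E[N_{g,T}]\ge\lfloor\beta_gT\rfloor$ for all groups, on every instance. Then, for every group $g$,*
$$\overline{\mathfrak R}(T)\ge10^{-6}\,s\sqrt{\frac{mT}{\log\big(e+V_g(T)/(sT)\big)}}\ge10^{-6}\,s\sqrt{\frac{mT}{\log(e+\beta_g/s)}} .$$

The policy may know $T$ and need not satisfy MF. The first inequality shows that regret at most $s\sqrt{mT}/K$ forces $V_g(T)\ge(e^{cK^2}-e)sT$ for *every* group. By Theorems 4 and 5, this trade-off is tight for large $T$ throughout the range $C_0s\le b\le\beta_{\min}$.

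The proof studies one group's share of the slack as a polynomial in the parameter of a prior. GEF bounds this polynomial on a real interval. The limited number of samples bounds it on a complex disc. These two bounds prevent it from changing as quickly as small regret requires.

For an integer $j\ge1$, define polynomials $\lambda_y(k)$ in $y$, for $|k|\le j$, by
$$\sum_k\lambda_y(k)e^{\mathrm ikx}=P_j(1-y+y\cos x).\tag{4}$$
By (F3), $\lambda_y$ is a symmetric probability distribution for $y\in[0,1]$, and $\lambda_0$ is concentrated at $0$.

Expand (4) at $x=0$. Each power of $y$ comes with the same power of $1-\cos x$, which vanishes to second order. So the moment of even order $r$ is a polynomial in $y$ of degree at most $r/2$. With $K\sim\lambda_y$ and $v=yj(j+1)/2$, the same expansion gives
$$\mathbb EK^2=v,\qquad\mathbb EK^4=v+3y^2P_j''(1)\le v+\tfrac32v^2 .$$
By symmetry and the Cauchy–Schwarz inequality,
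$$\mathbb P(K\ge1)\ge\frac{(\mathbb EK^2)^2}{2\,\mathbb EK^4}\ge\frac v{2+3v}.\tag{5}$$

The next lemma dominates the likelihood at a complex value of $y$ by a genuine likelihood. It holds for every transcript, so adaptive sampling causes no difficulty.

**Lemma 7.** *Suppose that either $j=1$ and $0<\kappa\le1/2$, or $\kappa=1$. Suppose also that $0<5j\epsilon\le1/2$. Then there is a probability measure $\lambda'$ on $[-\frac12,\frac12]$ with the following property. For all integers $N^+,N^-\ge0$ and all complex $|y|\le\kappa$, the function $\phi(\theta)=(1+\theta)^{N^+}(1-\theta)^{N^-}$ satisfies*
$$\Big|\sum_k\lambda_y(k)\phi(2\epsilon k)\Big|\le\exp\big(75j^2\kappa\epsilon^2(N^++N^-)\big)\int\phi\,d\lambda' .$$

*Proof.* Write $\Phi(y)$ for the sum and put $N=N^++N^-$. We use $(1+x)/(1-x)\le e^{3x}$ for $0\le x\le1/2$.

In the first case, $\Phi(y)=1+y(\bar\phi-1)$, where $\bar\phi=(\phi(2\epsilon)+\phi(-2\epsilon))/2$. By the AM–GM inequality,
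$$\bar\phi\ge(1-4\epsilon^2)^{N/2}\ge1-4\epsilon^2N .$$
If $\bar\phi\ge1$, then $|\Phi(y)|\le\Phi(\kappa)$. Otherwise put $x=\kappa(1-\bar\phi)\le\min\{1/2,4\kappa\epsilon^2N\}$. Then
$$|\Phi(y)|\le1+x\le e^{3x}(1-x)\le e^{12\kappa\epsilon^2N}\Phi(\kappa).$$
So the law of $2\epsilon K$, for $K\sim\lambda_\kappa$, serves as $\lambda'$.

In the second case, put $A=5j\epsilon$. The odd moments of $\lambda_y$ vanish. The moment of even order $r$ has degree at most $r/2$ and is bounded by $j^r$ on $[0,1]$. By (F1), for $|y|\le1$,
$$\Big|\sum_k\lambda_y(k)(2\epsilon k)^r\Big|\le(2\sqrt6\,j\epsilon)^r\le A^r .$$
By symmetry assume $N^+\ge N^-$, so that $\phi(\theta)=(1-\theta^2)^{N^-}(1+\theta)^{N^+-N^-}$. Its coefficients are bounded in absolute value by those of $\phi^+(\theta)=(1+\theta^2)^{N^-}(1+\theta)^{N^+-N^-}$. Hence
$$|\Phi(y)|\le\frac{\phi^+(A)+\phi^+(-A)}2=\Big(\frac{1+A^2}{1-A^2}\Big)^{N^-}\frac{\phi(A)+\phi(-A)}2\le e^{3A^2N}\,\frac{\phi(A)+\phi(-A)}2 .$$
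Take $\lambda'$ uniform on $\{-A,A\}$. ∎

*Proof of Theorem 6.* Relabel the group in the statement as group $1$.

**Instances.** For $\theta\in[-1,1]^m$, let every arm of group $g$ be Bernoulli with mean $(1+\theta_g)/2$. Put $X_g=N_{g,T}-\lfloor\beta_gT\rfloor$ and $p_g(\theta)=\mathbb E_\theta X_g/S$. By hypothesis, $p(\theta)$ is a probability vector. Choices within a group do not affect the reward, so
$$\mathfrak R(T)=\frac S2\sum_gp_g(\theta)\big(\max_{g'}\theta_{g'}-\theta_g\big).\tag{6}$$
Let $q=\log(e+V_1(T)/S)$. Since $S$ is a positive integer, $1\le q\le T$. For every $\theta$,
$$\mathbb E_\theta|X_1|\le S+2V_1(T)\le Se^{2q}.\tag{7}$$

Put $\epsilon=10^{-4}\sqrt{m/(qT)}$ and $\alpha=(500q)^2/m$. If $\alpha\le1/2$, take $j=1$ and $\kappa=\alpha$. Otherwise take $j=\lceil\sqrt\alpha\rceil$ and $\kappa=1$. In both cases
$$\alpha\le j^2\kappa\le4\alpha,\qquad j\epsilon\le10^{-4}\big(\sqrt{m/(qT)}+500\sqrt{q/T}\big)<\tfrac1{10}.$$

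Fix $\theta_1=\epsilon$. For $g\ge2$, let $\theta_g=2\epsilon K_g$, with $K_g\sim\lambda_y$ independent. Let $F(y)$ be the average of $p_1(\theta)$ under this prior. It is a polynomial, and $0\le F\le1$ on $[0,1]$.

Suppose, for a contradiction, that $\overline{\mathfrak R}(T)\le S\epsilon/100$.

**Small regret makes $F$ change quickly.** At $y=0$, equation (6) gives $F(0)\ge0.98$. It also gives $p_1(\theta)\le0.02$ whenever some $K_g\ge1$. Take $y_1=2/(mj(j+1))$, so that $v=1/m$ in (5). Then
$$F(y_1)\le\Big(1-\frac1{2m+3}\Big)^{m-1}+0.02\le e^{-1/7}+0.02<0.89 .$$
Thus
$$F(0)-F(y_1)>0.09,\qquad\frac{y_1}\kappa\le\frac2{(500q)^2}.\tag{8}$$

**$F$ is bounded on a disc.** Let $\mathbb E_0$ refer to $\theta=(\epsilon,0,\dots,0)$. Let $\phi_g$ be the function of Lemma 7 built from the numbers of ones and zeros observed in group $g$. The likelihood ratio of a transcript is $\prod_{g\ge2}\phi_g(\theta_g)$. Therefore
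$$F(y)=\mathbb E_0\Big[\frac{X_1}S\prod_{g\ge2}\sum_k\lambda_y(k)\phi_g(2\epsilon k)\Big].$$
This identity of polynomials also holds for complex $y$.

Apply Lemma 7 to each factor. The resulting product $\prod_{g\ge2}\int\phi_g\,d\lambda'$ is the likelihood ratio of a mixture of real instances, so (7) applies. For $|y|\le\kappa$ we obtain
$$|F(y)|\le\exp(75j^2\kappa\epsilon^2T+2q)\le\exp(300\alpha\epsilon^2T+2q)\le e^{3q}.$$

**The contradiction.** Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $D=\lceil6q\rceil+10\le17q$. By Cauchy's estimate, $|F-P|\le e^{3q}2^{-D}\le2^{-10}$ on $[0,\kappa/2]$. So $|P|\le1+2^{-10}$ on this interval, and (F2) gives $|P'|\le5D^2/\kappa$ there. The interval contains $y_1$ by (8). Hence
$$|F(y_1)-F(0)|\le5(17q)^2\cdot\frac2{(500q)^2}+2^{-10}<0.02,$$
contradicting (8). Thus $\overline{\mathfrak R}(T)>S\epsilon/100$, and $S\ge sT$ completes the proof. ∎

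### 5.4 Regret under Sure Quotas

Put $\Gamma=\min\{m,1/s\}$. The following theorem is proved in the appendix.

**Theorem 8.** *Every policy with sure quotas satisfies $\overline{\mathfrak R}(T)\ge cs\sqrt{mT\log(e\Gamma)}$ for all $T\ge m/s$. There is a Bi-Level Fair policy with sure quotas, with fairness regret $O_*(\sqrt{T\log T})$, such that for all $T\ge2$,*
$$\overline{\mathfrak R}(T)\le Cs\sqrt{mT\log(e\Gamma)}+O_*(\log^2T).$$

### 5.5 The Two Minimax Rates

Let $\mathcal C_{\rm exp}$ be the infimum of $\limsup_T\overline{\mathfrak R}(T)/\sqrt T$ over Bi-Level Fair policies. Let $\mathcal C_{\rm sure}$ be the same infimum over those that also have sure quotas.

**Theorem 9.** *For every partition, merit function and quota vector as in Section 3,*
$$\mathcal C_{\rm exp}\asymp s\sqrt{\frac m{\log(e+\beta_{\min}/s)}},\qquad\mathcal C_{\rm sure}\asymp s\sqrt{m\log(e\Gamma)},\qquad\frac{\mathcal C_{\rm sure}}{\mathcal C_{\rm exp}}\ge c\sqrt{\log(e/s)} .$$

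*Proof.* Theorem 8 gives the second estimate, and Theorem 6 gives the lower bound in the first. If $\beta_{\min}\ge C_0s$, Theorems 4 and 5 with $b=\beta_{\min}$ give the upper bound.

Otherwise it suffices to attain regret $O(s\sqrt{mT})+O_*(\log^2T)$. For $s>1/3$, Theorem 8 does so. For $s\le1/3$, toss one coin per epoch, with success probability $3s$. On success, give every third round of the epoch to a fresh copy of MOSS on the groups. In all other rounds, draw the group from $\beta/(1-s)$. Always pull through $\pi^{[\ell]}$.

The draws from $\beta/(1-s)$ contribute $3\beta$ to the expected exposure of each triple, and at least $\beta$ in each of its first two rounds. So GEF holds, and Lemma 2 gives MF. By (1) and (F4), epoch $\ell$ contributes $O(s\sqrt{m\ell}+\ell\,\mathbb E\zeta_\ell)$ to the regret, apart from $O(m)$ in total for rounding. These terms sum to the required bound.

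Finally, $\beta_{\min}\ge1/m-s$ implies $e\Gamma\,(e+\beta_{\min}/s)\ge e/s$. Both logarithms are at least $1$, so their product is at least $\frac12\log(e/s)$. ∎

## 6 Conclusion

We have determined the leading term of the minimax regret of Bi-Level Fairness for all admissible quotas. With two groups, as in the experiments of [1], it is $\Theta\big(s\sqrt{T/\log(e/s)}\big)$, whereas sure quotas give $\Theta(s\sqrt T)$. The expectation in the definition of GEF therefore matters. When the slack is small, a regret-optimal policy must leave groups well below their quotas on some runs. A designer who finds this unacceptable should require sure quotas, and Theorem 9 gives the price.

The additive terms in our upper bounds depend on $n$, $f$ and $\beta$, so the bounds match only once $T$ is large in terms of these. The universal constants in BF-Signed are also large. It is meant to locate the limit of what is possible, and we report no experiments.

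## A Missing Proofs

### A.1 Analysis of Group Selection

We treat the four subroutines in order. Statements about outputs concern the ideal procedures. Statements about pulls and weights concern their signed simulations. Throughout, $\eta\le1$.

**Lemma 10.** *Knockout$(h,\eta)$ uses $O(2^h/\eta^2)$ pulls, and none if $h=0$. The gap between the means of its best entrant and its survivor has $L^2$ norm at most $4\eta$.*

*Proof.* The number of pulls is $\sum_{r=1}^h2^{h-r+1}t_r=O(2^h/\eta^2)$.

In stage $r$, consider the match of a best survivor. The best surviving mean falls by at most the absolute error of the empirical difference in that match. This error has $L^2$ norm at most $(2t_r)^{-1/2}$. The total loss therefore has norm at most $2^{-1/2}\eta\sum_{r\ge1}(2/3)^{r/2}\le4\eta$. ∎

**Lemma 11.** *Let $x=|\nu_g-\tau|>0$. Say that Test errs if it passes a group below $\tau$ or fails a group above $\tau$. For a large enough universal $C_1$, it errs with probability at most $(\eta/x)^2/16$. It uses $O(1/(d\eta^2)+d)$ pulls, and $|\omega|\le e^{O(d)}$.*

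*Proof.* The simulation tosses at most $4d$ coins, which gives the number of pulls. The weight bound follows from (F1).

For odd $d$ and $|w|\le1/d$, we have $|\mathsf T_d(w)|=|\sin(d\arcsin w)|\ge(2/\pi)d|w|$. So the normalizing integral in the definition of $\Psi_d$ is at least $cd^3$. Since $|\mathsf T_d|\le1$ on $[-1,1]$, the density is at most $Cd^{-3}|v-\frac12|^{-4}$. Consequently
$$\Psi_d(v)\le\frac C{d^3(\frac12-v)^3}\quad(v<\tfrac12),\qquad\Psi_d(v)\le\frac{Cv}{d^3}\quad(v\le\tfrac14).\tag{9}$$

By symmetry assume $\nu_g=\tau-x$. Each bit then has mean $\frac12-\frac x4$. Let $v$ be the heads probability of the coin, and put $y=x\sqrt N$.

If $y>4$, Hoeffding's inequality gives $v\le e^{-y^2/8}<1/4$. By (9), $\Psi_d(v)\le C/(dy)^2$.

Now let $y\le4$. As a function of the bit mean $w$, the heads probability has derivative
$$N\binom{N-1}{(N-1)/2}\big(w(1-w)\big)^{(N-1)/2}.$$
This is at least $c\sqrt N$ for $|w-\frac12|\le1/(4\sqrt N)$. Hence $\frac12-v\ge c'y$, and (9) gives $\Psi_d(v)\le\min\{1,C/(dy)^3\}\le C'/(dy)^2$.

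In both cases the claim follows from $(dy)^2\ge C_1(x/\eta)^2$. ∎

It follows that, for $x\ge\eta$, the majority of $2k-1$ tests errs with probability at most
$$\binom{2k-1}k\Big(\frac{\eta^2}{16x^2}\Big)^k\le4^{-k}(\eta/x)^2.\tag{10}$$

**Lemma 12.** *Let $O$ be the output of Find$(\tau,\eta,q,k)$.*

1. *If $\nu^*\ge\tau+2\eta$, then $\mathbb P(O=\bot)\le4^{-k}$.*
2. *On every instance, $\mathbb E[(\tau-\eta-\nu_O)_+;\,O\ne\bot]\le16k4^{-k}\eta$.*
3. *The simulation uses $O(kq)$ knockouts and $O\big(k^2(m/(q\eta^2)+q)\big)$ pulls, and $|\omega|\le e^{O(k^2q)}$.*

*Proof.* (1) Call a group *good* if its mean is at least $\tau+\eta$. A fixed best group enters the knockout $A_0$ with probability $\min\{1,2^h/m\}\ge1/M$. By Lemma 10 and Chebyshev's inequality, $A_0$ returns a good group with probability at least $3/(4M)$.

Let $a_j=\mathbb P(B_j\ne\bot)$, and suppose that $\sum_{j<D}a_j\le1/8$. By (10), the probability that $A_D$ returns a good group is then at least
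$$\frac3{4M}\,9^D\prod_{j<D}(1-4^{-k-j})\Big(1-\frac{4a_j}3\Big)^2\ge3\cdot\frac23\cdot\Big(\frac56\Big)^2>1 .$$
This is impossible. Hence $\sum_{j<D}a_j>1/8$, and $\mathbb P(O=\bot)\le e^{-12k/8}\le4^{-k}$.

(2) By (10), one run of $B_j$ contributes at most $\sup_{x\ge\eta}x\,4^{-k-j}(\eta/x)^2=4^{-k-j}\eta$. Sum this over all runs.

(3) A simulation of $B_j$ contains $3^j$ knockouts, fewer than $3^j$ amplification gates, and at most $\sum_{i\le j}3^{j-i}\cdot2(k+i)=O(k3^j)$ tests. We have $3^D\le6\sqrt M$. So Find contains $O(k\sqrt M)$ knockouts and amplification gates, and $O(k^2\sqrt M)$ tests.

The knockouts use pulls only if $m>q^2$, and then $2^h\sqrt M\le2m/q$. Also, $\sqrt M/d\le m/q$ and $d\sqrt M\le3q$. Each amplification gate contributes a factor at most $18$ to $|\omega|$. Lemmas 10 and 11 now give all three bounds. ∎

*Proof of Lemma 1.* The final interval $[I_-,I_+]$ has width $\epsilon$. If $O$ is the final champion, then
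$$\nu^*-\nu_O\le(\nu^*-I_+)_++\epsilon+(I_--\nu_O)_+ .\tag{11}$$
Let $g_0$ be the initial champion, and put $Z=\nu^*-\nu_{g_0}+|\hat\nu-\nu_{g_0}|$. Every group enters the initial knockout, so Lemma 10 gives $\|Z\|_2\le5\epsilon\sqrt q$. Since $\frac34q\epsilon<w_\Lambda\le q\epsilon\le1$, we have $\mathbb EZ^2/w_\Lambda=O(\epsilon)$, and all thresholds lie in $[-\frac12,\frac32]$.

*The first term of (11).* If $\nu^*$ lies above the initial interval, then $Z>w_\Lambda/2$. The term is then at most $Z+w_\Lambda/2\le4Z^2/w_\Lambda$.

Otherwise the term is positive only if the upper endpoint first falls below $\nu^*$ at some step $l$. At that step $\nu^*>\tau+w_l/4$ and Find returned $\bot$. By Lemma 12(1), this has probability at most $4^{-l}$. The intervals are nested, so the term is then at most $w_l$. Its expectation is therefore at most $O(\epsilon)+\sum_l4^{-l}w_l=O(\epsilon)$.

*The last term of (11).* If every call returns $\bot$, the term is $(\hat\nu-w_\Lambda/2-\nu_{g_0})_+\le2Z^2/w_\Lambda$. Otherwise the last successful call produced $O$ and set $I_-=\tau-w_l/4$. By Lemma 12(2), the expectation is at most $O(\epsilon)+\sum_l2l4^{-l}w_l=O(\epsilon)$.

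*Resources.* The initial step uses $O(m/(q\epsilon^2))$ pulls and has weight $1$. By Lemma 12(3), step $l$ uses
$$O\Big(l^2\Big(\frac m{q_lw_l^2}+q_l\Big)\Big)=O\Big(l^2\big(\tfrac34\big)^l\Big(\frac m{q\epsilon^2}+q\Big)\Big)$$
pulls. It adds $O(l^2(3/4)^lq)$ to both $J$ and $\log\sup|\omega|$. The sums over $l$ converge, and $q\le1/(q\epsilon^2)$. This proves the lemma. ∎

### A.2 Analysis of Arm Selection

*Proof of Lemma 2.* Fewer than $3\ell$ rounds precede epoch $\ell$. By Hoeffding's inequality and a union bound over arms and sample counts, $|\hat\mu_i-\mu_i|\le r_g$ holds for all $g$ and $i\in g$ with probability at least $1-n/\ell$.

Every frozen distribution gives each arm of its group probability at least $\gamma_1/(n\gamma_2)$. The hypothesis for epoch $\ell/2$ and a Chernoff bound therefore give $r_g^2=O_*(\log(3\ell)/\ell)$ for all $g$, with probability $1-O_*(1/\ell)$. Assume that both events hold.

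Fix $g$, and write $r=r_g$ and $L'=L/\gamma_1$. If positive weights are each within $\delta$ of $f(\mu_i)$, their normalization is within $2\delta/\gamma_1$ of $\pi_g^*$ in the $1$-norm. In particular, $|\hat R_g-R_g^*|\le(1+2L')r$.

The clipped weights $v_i$ satisfy $0\le\sigma_i(v_i-f(\mu_i))\le2Lr$. Hence
$$\|\pi_g^{[\ell]}-\pi_g^*\|_1\le4L'r.\tag{12}$$
Since $\sum_if(\mu_i)(\mu_i-R_g^*)=0$,
$$\nu_g^\ell-R_g^*=\frac{\sum_i(v_i-f(\mu_i))(\mu_i-R_g^*)}{\sum_iv_i}.$$
A term of the numerator is negative only if $\sigma_i(\mu_i-R_g^*)<0$. As $\sigma_i(\hat\mu_i-\hat R_g)\ge0$, this forces $|\mu_i-R_g^*|\le(2+2L')r$. Thus
$$\nu_g^\ell-R_g^*\ge-4L'(1+L')r^2 .$$
Together with $\zeta_\ell\le1$ on the exceptional event, this bounds $\mathbb E\zeta_\ell$.

Summing (12) over rounds, and adding $O_*(1)$ per epoch for the exceptional event, gives the fairness regret. The exceptional probabilities are summable over $\ell=1,2,4,\dots$. By the Borel–Cantelli lemma, almost surely $N_{g,T}\to\infty$ and $\pi_g^{[\ell]}\to\pi_g^*$. This proves MF. ∎

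### A.3 Sure Quotas

*Proof of Theorem 8.* **Lower bound.** If $\Gamma<32$, apply Theorem 6 with $V_g=0$. Otherwise use the instances and notation of its proof. Now $0\le X_g\le S$ almost surely, and $S\le2sT$.

Under $\theta=0$, choose $g$ with $\mathbb EX_g\le S/m$. Put $x=\min\{S/2,T/m\}$ and $E=\{X_g\ge x\}$. Then
$$\mathbb P_0(E)\le\max\{2/m,S/T\}\le2/\Gamma .$$
Let $\mathbb P_1$ refer to the instance in which $\theta_g$ is raised to $\epsilon$, where $\epsilon^2=m\log(\Gamma/2)/(12T)\le1$.

Stop at time $T$, or when $g$ has been selected $\lfloor\beta_gT\rfloor+\lceil x\rceil\le3T/m$ times if that happens earlier. The stopped transcript determines $E$. Each pull of $g$ contributes at most $\epsilon^2$ to $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$. By data processing,
$$\mathbb P_1(E)\log(\Gamma/2)\le3\epsilon^2T/m+\log2 ,$$
so $\mathbb P_1(E)\le1/2$. Hence $\mathbb E_1X_g\le3S/4$, and (6) gives regret at least $S\epsilon/8$.

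**Upper bound.** Use (F5) to label the rounds by groups, with frequencies $\beta_g$, or as *free*, with frequency $s$. In a round of epoch $\ell$ labelled $g$, pull $g$ through $\pi^{[\ell]}$. This gives sure quotas and the sampling hypothesis of Lemma 2.

Call $g$ *light* if $\beta_g<1/(2m)$, and *heavy* otherwise. Since $\sum_g(1/m-\beta_g)=s$, there are fewer than $2sm$ light groups. For $\ell\ge4m/s$, each heavy group has at least $\ell/m$ labelled rounds in epoch $\ell$, and epoch $2\ell$ has at most $7s\ell$ free rounds.

After such an epoch $\ell$, form a shortlist. It consists of all light groups and the $K=\lceil sm\rceil$ heavy groups with the largest empirical means in the labelled rounds of that epoch. If there are fewer than $K$ heavy groups, include them all. In the free rounds of epoch $2\ell$, run MOSS on the shortlist, pulling through $\pi^{[\ell]}$. In the $O_*(1)$ earlier free rounds, pull any group through its current frozen distribution.

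The shortlist has one member if $sm\le1/2$, and at most $4sm$ members otherwise. By (F4), MOSS loses $O(s\sqrt{m\ell})$ against its best member.

It remains to bound the loss from shortlisting. Let $\delta_g$ be the estimation error of heavy group $g$, and let $\delta_{(K)}$ be the $K$-th largest of these errors. Suppose that a best group $g^\dagger$ is left out. Then some shortlisted heavy group has error at most $\delta_{(K)}$ and an empirical mean at least that of $g^\dagger$. Its true mean is within $\delta_{(K)}-\delta_{g^\dagger}$ of $\nu^*$. By Hoeffding's inequality and a first-moment bound,
$$\mathbb P(\delta_{(K)}>x)\le\frac mKe^{-2\ell x^2/m}\le\Gamma e^{-2\ell x^2/m}\qquad(x>0).$$
Also $\mathbb E|\delta_{g^\dagger}|\le\sqrt{m/\ell}$. The expected loss per free round is therefore $O(\sqrt{m\log(e\Gamma)/\ell})$.

Thus the free rounds of epoch $2\ell$ lose $O(s\sqrt{m\ell\log(e\Gamma)})$ against $\max_g\nu_g^\ell$. By Lemma 2, replacing $\nu^\ell$ by $R^*$ in all rounds costs $O_*(\log^2T)$. Summing over epochs and using (1) completes the proof. ∎
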